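# Together on a Budget: The Exact Threshold for Recovering a Shared Signal after Fixed Nonlinear Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional measurements are often compressed, one sample at a time, before anyone looks for correlations in them. We determine when a signal shared by two variables survives this step. We use the Gaussian latent feature model with one latent variable, white noise, uniformly random signal directions, and dimensions proportional to the number of samples. Each sample is reduced to a prescribed number of bits per coordinate by an arbitrary, possibly nonlinear, encoder. For encoders fixed before the experiment, we find the exact recovery threshold, optimized over all encoders and all estimators. It is the uncompressed threshold with the contribution of each variable multiplied by an explicit function of its bit rate. Encoding the variables jointly does no better than splitting the bits optimally between them. An optimal design discards coordinates rather than spend fewer than about 0.906 bits on each. If the encoder may instead be updated from earlier messages, the required number of samples strictly decreases, but by less than a factor of eight.

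## I. Introduction

Sensor arrays and imaging systems can produce data faster than it can be stored or transmitted. Samples are then compressed as they arrive, before it is known which of their features matter. If the goal is to find a weak signal shared by two high-dimensional variables $X$ and $Y$, one question precedes the choice of an estimator: what should the detector keep?

A standard setting for such questions is the latent feature model,

$$
\mathbf X=\Xi_X+a\,\mathbf u\,v_x^\top,\qquad \mathbf Y=\Xi_Y+b\,\mathbf u\,v_y^\top. \tag{1}
$$

Here $\mathbf X$ and $\mathbf Y$ hold $T$ samples of dimensions $N_X$ and $N_Y$. The noise matrices $\Xi_X,\Xi_Y$ and the latent vector $\mathbf u$ have independent standard Gaussian entries, and $v_x,v_y$ are unknown unit vectors. When $N_X/T\to q_X$ and $N_Y/T\to q_Y$, spectral estimators undergo a transition of the Baik–Ben Arous–Péché type [1].

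Swain, Ridout, and Nemenman [2] compared these transitions for the self, cross, and joint covariances, analytically in an additive approximation to Eq. (1). They found that the variables are better analyzed together, and that discarding a poorly sampled covariance block can help. They left open how this extends to nonlinear compression and what it implies for the design of detectors.

For uncompressed data the picture has since been filled in. The cross-covariance transition was computed in Ref. [3]. The optimal threshold,

$$
a^4/q_X+b^4/q_Y=1, \tag{2}
$$

is predicted by message passing [4] and attained by weighted principal component analysis (PCA) [5,6]. Matching lower bounds for closely related models are known [7,8].

For compressed data, known results are of three kinds. Particular compressors have been analyzed sharply, including entrywise maps [9,10] and random spherical codes [11]. Lower bounds for arbitrary encoders typically hold up to constant factors [12,13], or are sharp for a single scalar correlation [14]. The Gaussian information bottleneck [15] finds optimal encoders, but assumes that the correlated directions are already known. To our knowledge, the transition optimized over encoders has not been located, even for a single variable. An encoder can be any partition of space into exponentially many cells, so its output has no evident random matrix structure, and locating a transition leaves no room to lose a constant.

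Here we solve this problem for encoders fixed in advance. If they spend $R_X$ and $R_Y$ bits per coordinate on the two variables, the threshold is $\Lambda=1$, where

$$
\Lambda(R_X,R_Y)=\frac{a^4}{q_X}\Psi(R_X)+\frac{b^4}{q_Y}\Psi(R_Y), \tag{3}
$$

$$
\Psi(R)=\begin{cases}(R/R_*)\,(1-4^{-R_*})^2,&R\le R_*,\\ (1-4^{-R})^2,&R\ge R_*.\end{cases} \tag{4}
$$

The constant $R_*=0.9063\ldots$ is the positive root of $4^R=1+4R\ln2$, which makes $\Psi$ the least concave majorant of $(1-4^{-R})^2$. A fixed joint encoder can only optimize Eq. (3) over the division of its bits. We also show that feedback from earlier messages lowers the critical sample size by a factor strictly between one and eight.

The schemes that attain Eq. (3) combine known ingredients. The new part is the converse. We show that, after a negligible amount of extra information is revealed, the posterior of the signal remains nearly Gaussian under any encoder. Its covariance obeys a closed recursion, and recovery cannot begin while the second spectral moment of that covariance stays bounded.

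## II. Models

Let $N=N_X+N_Y$ and write the $t$-th concatenated sample as

$$
z_t=\xi_t+u_tw,\qquad w=(a v_x,\,b v_y).
$$

The constants $a,b,q_X,q_Y$ are positive and known, and $N\to\infty$. The directions $v_x,v_y$ are independent and uniform on their spheres.

A *joint encoder of rate $R$* is any map, possibly randomized, from a sample to one of at most $2^{RN}$ messages. *Separate encoders of rates $(R_X,R_Y)$* act independently on the two parts of the sample and use $R_XN_X$ and $R_YN_Y$ bits. Encoders may vary with $t$. They are *fixed* if they are all chosen before the experiment. They use *feedback* if the encoder at time $t$ may depend on earlier messages. In neither case may it depend on earlier raw samples.

The analyst sees all messages and outputs unit vectors $\hat v_x,\hat v_y$. Following Ref. [2], we require overlap with both directions. Recovery is *possible* if some encoders and estimators give

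$$
\liminf\ \mathbb E\big[\,|\hat v_x\cdot v_x|\,|\hat v_y\cdot v_y|\,\big]>0 .
$$

It is *impossible* if, for all encoders and estimators, each of the two overlaps tends to zero in probability.

Let $\Lambda_*(R)$ be the maximum of Eq. (3) subject to $q_XR_X+q_YR_Y\le(q_X+q_Y)R$. Put $r=2R\ln2$, $h_X=a^2N/N_X$, and $h_Y=b^2N/N_Y$. Define

$$
\lambda(R_X,R_Y)=\frac{N_X}{N}h_X^2\Psi(R_X)+\frac{N_Y}{N}h_Y^2\Psi(R_Y), \tag{5}
$$

and let $\lambda_*$ be its maximum under the budget $R$. Then $T\lambda/N\to\Lambda$ and $T\lambda_*/N\to\Lambda_*$.

We write $\gamma_H=\mathcal N(0,H/N)$ and $H_0=\operatorname{diag}(h_XI,h_YI)$. In the proofs, the prior $\pi_0$ of $w$ is $\gamma_{H_0}$ conditioned on the norms of the two blocks being within $1/N$ of $a$ and $b$. This changes the joint law of the directions and the data by $O(\sqrt T/N)$ in total variation. It also gives $\mathrm{KL}(\pi_0\|\gamma_{H_0})=O(\log N)$.

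For matrices, $\|A\|$ is the operator norm and $|A|_2=\|A\|_F/\sqrt N$, with associated inner product $\langle A,B\rangle$. The symbol $\hat n$ denotes a unit vector, and $W_2$ is the quadratic Wasserstein distance. Positive constants $c,C$ do not depend on $N$.

## III. Results

### A. Linear encoders

We first turn a known result on Gaussian data into a compression scheme.

**Weighted PCA [5,6].** *Let $\mathbf Y_j=\Xi_j+\mathbf u w_j^\top$ be finitely many $T\times N_j$ matrices, with independent standard Gaussian $\Xi_j$ and $\mathbf u$. Suppose $N_j/T\to q_j\in(0,\infty)$ and $|w_j|\to a_j>0$. If $\sum_ja_j^4/q_j>1$, the top unit eigenvector $\hat u$ of $\sum_j\frac{a_j^2}{a_j^2+q_j}\mathbf Y_j\mathbf Y_j^\top$ has $(\hat u\cdot\mathbf u)^2/T$ converging in probability to a positive constant.*

The *Gaussian channel* with fidelity matrix $0\preceq\eta\prec I$, and its cost, are

$$
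y=\eta^{1/2}z+(I-\eta)^{1/2}\xi',\qquad \mathcal I(\eta)=-N^{-1}\log\det(I-\eta), \tag{6}
$$

where $\xi'$ is standard Gaussian. The output is again white noise plus a spike, now $\eta^{1/2}w$.

If $\mathcal I(\eta)\le r-N^{-1/4}$, an encoder of rate $R$ can imitate this channel by rejection sampling, as in Ref. [16]. Let $\mathcal L(z,y)$ be the channel density divided by the standard Gaussian density of $y$, and let $\bar{\mathcal L}=\exp(N\mathcal I(\eta)/2+N^{3/4}/4)$. Scan a codebook of $2^{RN}$ independent standard Gaussian words. Accept each with probability $\min(1,\mathcal L/\bar{\mathcal L})$, and send the first accepted index.

We have $2\log\mathcal L=N\mathcal I(\eta)+|y|^2-|\xi'|^2$, so a true channel output has $\mathcal L>\bar{\mathcal L}$ with probability at most $e^{-c\sqrt N}$. The codebook is larger than $\bar{\mathcal L}$ by a factor of at least order $e^{N^{3/4}/4}$. Hence the imitation has total variation error $O(e^{-c\sqrt N})$ per sample. We use a fresh codebook for each sample, and by averaging some deterministic choice of codebooks performs as well. From now on we treat these channels as encoders.

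**Lemma 1.** *Fix $K,\epsilon>0$ and $T'=O(N)$. Suppose that, with probability bounded away from zero, the analyst holds matrices $0\preceq H\preceq KI$ and $0\preceq\eta\preceq(1-1/K)I$ such that the current posterior of $w$ is within $o(1)$ of $\gamma_H$ in $W_2$, and*

$$
\mathcal I(\eta)\le r,\qquad T'\operatorname{tr}(H^2\eta^2)/N^2\ge1+\epsilon .
$$

*Then recovery is possible from $T'$ further samples, passed through one Gaussian channel of rate $R$.*

*Proof.* Reserve a small fixed fraction $\delta$ of the coordinates of each variable, and restrict $H$ and $\eta$ to the rest. This changes $\operatorname{tr}(H^2\eta^2)/N$ by $O(\delta)$ and, by interlacing, does not increase the cost. By von Neumann's trace inequality, we can rotate $\eta$ to commute with $H$ without decreasing this trace.

Shrink $\eta$ slightly and round its eigenvalues down to a finite grid. For small $\delta$, this frees more than enough cost to send the reserved coordinates with fidelity $1/2$. Group the common eigenvectors into finitely many blocks $P_j$ on which $\eta=e_j$ and $H$ is nearly constant.

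The hypothesis on the posterior gives $|P_jw|^2=\operatorname{tr}(P_jH)/N+o_P(1)$. Block $j$ therefore carries a spike of strength $a_j^2=e_j\operatorname{tr}(P_jH)/N$. For fine enough rounding, $\sum_ja_j^4T'/N_j\ge1+\epsilon/2$. Drop blocks of negligible dimension or strength, and apply weighted PCA along subsequences on which the block parameters converge. This gives $|\hat u\cdot\mathbf u|\ge c\sqrt{T'}$ with high conditional probability.

The noise in the reserved coordinates is independent of $\hat u$. Multiplying those columns by $\hat u$ gives $(\hat u\cdot\mathbf u)/\sqrt2$ times the reserved part of $w$, plus a standard Gaussian vector. This has nonzero limiting overlap with both $v_x$ and $v_y$. ∎

If $H$ and $\eta$ are diagonal, no rotation is needed and the two variables can be encoded separately.

Now take $H=H_0$. For $k\in\{X,Y\}$, keep a fraction $f_k=\min(1,R_k/R_*)$ of the coordinates of variable $k$, with fidelity $1-4^{-R_k/f_k}$, and discard the others. This *trimmed design* uses $R_k$ bits per original coordinate and has

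$$
\operatorname{tr}(H_0^2\eta^2)/N=\lambda(R_X,R_Y)+o(1).
$$

For $R_X,R_Y>0$, Lemma 1 shows that it succeeds whenever $\Lambda>1$.

### B. The posterior under arbitrary encoders

For a channel $z\mapsto y$, let $P_0$ and $\mathbb E_0$ refer to pure noise input, $z\sim\mathcal N(0,I)$. Define

$$
\alpha=\mathbb E_0[z|y],\qquad \eta=\mathbb E_0\,\alpha\alpha^\top\preceq I,\qquad \Omega=\mathrm{Cov}_0(z|y).
$$

For a Gaussian channel, this $\eta$ is the fidelity matrix. Let $\alpha'$ be an independent copy of $\alpha$. Conditional Jensen's inequality gives, for every $k<\infty$ and symmetric $A$,

$$
\|\hat n\cdot\alpha\|_{L^k}\le C_k,\qquad \|\alpha^\top A\alpha\|_{L^k}\le C_k\operatorname{tr}|A|,\qquad \|\alpha^\top A\alpha'\|_{L^k}\le C_k\|A\|_F . \tag{7}
$$

We need the channel to satisfy

$$
\mathbb E_0\|\Omega\|_F^2\le N^{3/2}. \tag{8}
$$

Gaussian channels do. Any other encoder can be *refined* so that it does, by Eldan's decomposition [17]. Along with the message, reveal a number $s$ drawn uniformly from $[0,N^{-1/2}]$ and the vector $\sqrt s\,z+\xi'$. The standard identity $\partial_s\mathbb E_0\operatorname{tr}\Omega=-\mathbb E_0\|\Omega\|_F^2$, integrated over $s$, gives Eq. (8). Separate encoders are refined separately. Refinement can only help the analyst, so it is harmless in a converse.

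Refinement also barely changes the rate. Let

$$
j(y)=\frac2N\,\mathrm{KL}\big(P_0(z|y)\,\|\,\mathcal N(0,I)\big)
$$

for the refined output $y$, and let $y^\circ$ be the original message. Then

$$
Nj/2\le-\log P_0(y^\circ)+\mathrm{KL}\big(P_0(z|y)\,\|\,P_0(z|y^\circ)\big).
$$

The first term exceeds $RN\ln2+x$ with probability at most $e^{-x}$. The second is nonnegative, with mean at most $\sqrt N/2$. Hence

$$
\mathbb E_0(j-r)_+=O(N^{-1/2}). \tag{9}
$$

Let $\pi_t$ be the posterior of $w$ after $t$ outputs. We track it with an assumed-density filter [18], started from $H_0$:

$$
H_{t+1}=H_t+\Delta_t,\qquad \Delta_t=\frac1N H_t(\alpha\alpha^\top-\eta)H_t . \tag{10}
$$

Here $\alpha$ and $\eta$ belong to the channel used for sample $t+1$.

**Proposition 1.** *Consider any channels satisfying Eq. (8), each of which may depend on earlier outputs. Fix $M>\limsup|H_0|_2^2$ and $\delta>0$. There are constants $K$ and $p>1$, a sequence $\epsilon_N\to0$, and a stopping time $\tau\le T$ with the following properties.*

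*(i) For $t<\tau$, we have $0\prec H_t\preceq KI$. Given the past, the next output has a density $\ell$ with respect to $P_0$ with $\|\ell-1\|_{L^p}\le\epsilon_N$.*

*(ii) With probability at least $1-\delta-o(1)$, either $|H_\tau|_2^2>M$, or else*

$$
\tau=T,\qquad H_T\preceq KI,\qquad \mathrm{KL}(\pi_T\|\gamma_{H_T})\le\epsilon_NN .
$$

The proof is in Appendices A and B. We use the proposition in two ways.

First, Talagrand's inequality [19] states that

$$
W_2^2(\pi,\gamma_H)\le\frac{2\|H\|}{N}\,\mathrm{KL}(\pi\|\gamma_H). \tag{11}
$$

In the second alternative of (ii), every $\hat n$ therefore has posterior mean square overlap $\mathbb E(\hat n\cdot w)^2\le2K/N+4K\epsilon_N$. So *recovery is impossible if, for some $M$ not depending on $\delta$, we have $\mathbb P(|H_\tau|_2^2>M)\to0$.*

Second, let $F_t$ be a function of the past and the next output that is $O(1/N)$ in every $L^k(P_0)$, uniformly for $t<\tau$. By (i) and Hölder's inequality, its conditional mean is $\mathbb E_0F_t+o(1/N)$ and its conditional variance is $O(N^{-2})$. Doob's inequality then gives

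$$
\max_{t\le\tau}\Big|\sum_{s<t}(F_s-\mathbb E_0F_s)\Big|\to0\quad\text{in mean square}. \tag{12}
$$

### C. Fixed encoders

**Theorem 1.** *In the model of Sec. II, let $R_X,R_Y,R>0$.*

*(a) With fixed separate encoders of rates $(R_X,R_Y)$, recovery is possible if $\Lambda>1$ and impossible if $\Lambda<1$.*

*(b) With fixed joint encoders of rate $R$, recovery is possible if $\Lambda_*>1$ and impossible if $\Lambda_*<1$. When $\Lambda_*>1$, separate encoders with the same total number of bits suffice.*

The proof uses two lemmas. The first, proved in Appendix C, limits what one message can contribute to the filter.

**Lemma 2.** *If $\mathbb E_0j\le r+o(1)$, then*

$$
\sup_{B=B^\top,\ |B|_2\le1}\ \mathbb E_0\Big(\frac1N\,\alpha^\top H_0^{1/2}BH_0^{1/2}\alpha\Big)^2\le\lambda_*+o(1). \tag{13}
$$

*For separate channels obeying the corresponding bounds at rates $R_X$ and $R_Y$, one may replace $\lambda_*$ by $\lambda(R_X,R_Y)$.*

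The second, proved in Appendix D, gives the filter a deterministic equivalent. On symmetric matrices, define the linear maps

$$
\Phi_t(A)=\mathbb E_0\Big[\frac{\alpha^\top A\alpha}{N}\,\alpha\alpha^\top\Big],\qquad \Gamma_0(A)=H_0AH_0,\qquad \Gamma_{t+1}=\Gamma_t+\frac1N\Gamma_t\Phi_t\Gamma_t . \tag{14}
$$

**Lemma 3.** *Suppose the channels are fixed and satisfy Eq. (8). Suppose the left side of Eq. (13) is at most $\bar\lambda$ for each of them, where $\limsup\bar\lambda T/N<1$. Then*

$$
|\Gamma_t(A)|_2\le\frac{\|H_0\|^2}{1-\bar\lambda T/N}\,|A|_2\qquad(t\le T).
$$

*For any $M$ and $\delta$ in Proposition 1, $\hat n^\top[H_\tau AH_\tau-\Gamma_\tau(A)]\hat n\to0$ in mean square, uniformly over deterministic $\hat n$ and $\|A\|\le1$.*

*Proof of Theorem 1.* Sec. III A gives the positive statements. In (b), a maximizing split with a zero rate can be perturbed to one with two positive rates.

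For the converses, refine the encoders. Eq. (9) and Lemma 2 supply the hypotheses of Lemma 3. Take $A=I$ and average over an orthonormal basis of vectors $\hat n$. This gives

$$
|H_\tau|_2^2\le\frac{\|H_0\|^2}{1-\bar\lambda T/N}+o_P(1).
$$

The bound does not depend on $\delta$, so Proposition 1 shows that recovery is impossible. ∎

The converse uses the bit budget only through $\mathbb E_0j$, which is $2/N$ times the mutual information between input and output under pure noise. It therefore also covers continuous stochastic encoders subject to such an information bottleneck.

### D. Encoders with feedback

**Theorem 2.** *In the model of Sec. II, consider joint encoders of rate $R>0$ with feedback.*

*(a) Recovery is impossible if $\Lambda_*\le1/8$.*

*(b) There is $\epsilon>0$, depending on $a,b,q_X/q_Y$, and $R$, such that recovery is possible if $\Lambda_*>1-\epsilon$. A single use of feedback suffices.*

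*Proof of (a).* Refine the encoders. Fix $h\ge0$ and let $V_t=|(H_t-h)_+|_2^2$. This is the squared distance from $H_t$ to the set $\{A\preceq hI\}$, so

$$
V_{t+1}\le V_t+2\langle(H_t-h)_+,\Delta_t\rangle+|\Delta_t|_2^2 .
$$

The middle term has mean zero under $P_0$. For $t<\tau$, the last term is at most $|H_t\alpha|^4/N^3+K^4/N^2$. Also,

$$
|H_t\alpha|\le h|\alpha|+|(H_t-h)_+\alpha| .
$$

We have $|\alpha|^2\le Nj$, which is at most $N(r+o_P(1))$ by Eq. (9). Jensen's inequality and Gaussian concentration give

$$
|(H_t-h)_+\alpha|^2\le\mathbb E_0\big[|(H_t-h)_+z|^2\,\big|\,y\big]=N(V_t+o_P(1)).
$$

By Eqs. (7) and (12), uniformly for $t\le\tau$,

$$
V_t\le V_0+o_P(1)+\frac1N\sum_{s<t}\big(h\sqrt r+\sqrt{V_s}\big)^4 .
$$

Put $\beta_1=h\sqrt r$ and $\beta_2=\sqrt{V_0}$. The solution of $\dot V=(\beta_1+\sqrt V)^4$ started at $V_0$ stays finite until the time

$$
\frac{\beta_1+3\beta_2}{3(\beta_1+\beta_2)^3}\ \ge\ \frac{25}{81(\beta_1^2+\beta_2^2)} . \tag{15}
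$$

This inequality is equivalent to $(\beta_1-2\beta_2)^2(\beta_1+7\beta_2)\ge0$.

Let $NQ$ be the sum of the largest $\lceil N\min(r,1)\rceil$ eigenvalues of $H_0^2$. If $r<1$, let $h^2$ be the smallest of these eigenvalues. Otherwise let $h=0$. In both cases $\beta_1^2+\beta_2^2\le Q$.

Distributing the budget equally over these coordinates shows that $\lambda_*\ge\kappa Q-o(1)$, where $\kappa=\Psi'(0)/(2\ln2)=0.4072\ldots$. If $\Lambda_*\le1/8$, then

$$
\limsup\frac{TQ}{N}\le\frac1{8\kappa}<\frac{25}{81}.
$$

By comparison with the differential equation, $V_\tau$ is bounded with high probability by a constant independent of $\delta$. Since $|H_\tau|_2^2\le2h^2+2V_\tau$, Proposition 1 applies. ∎

*Proof of (b).* Let $\eta$ be the trimmed design attaining $\lambda_*$, with $o(N)$ further coordinates dropped so that it can be imitated. Let $e_k$ be its distinct nonzero eigenvalues, of which there are at most two, and let $P_k$ be their eigenprojections.

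Use this channel for $T_1=\lfloor N/(2\lambda_*)\rfloor$ samples and put $H=H_{T_1}$. The channel needs no refinement. Apply Lemmas 2 and 3 and Proposition 1 with $\delta=1/2$. With probability at least $1/2-o(1)$, we have $H\preceq KI$ and the posterior is within $o(1)$ of $\gamma_H$ in $W_2$. We work on this event.

The numbers $m_t=\langle\eta,\Gamma_t(\eta)\rangle$ start at $\lambda_*+o(1)$. By Jensen's inequality they obey $m_{t+1}\ge m_t+m_t^2/N$. Lemma 3 and Eq. (12) therefore give

$$
\frac{\operatorname{tr}(H\eta H\eta)}N\ge2\lambda_*-o_P(1),\qquad \frac{\operatorname{tr}(P_kH)}N=\frac{\operatorname{tr}(P_kH_0)}N+o_P(1). \tag{16}
$$

Let $D_k$ be the traceless part of $P_kH^2P_k$ on the range of $P_k$, and let $D=\sum_kD_k$. We claim that $|H\eta-\eta H|_2+|D|_2\ge c$.

If both terms tended to zero, $H$ would be asymptotically block diagonal with respect to the $P_k$, and each positive block $P_kHP_k$ would be asymptotically scalar. The second relation in Eq. (16) and the Cauchy–Schwarz inequality would then give $\operatorname{tr}(H\eta H\eta)/N\le\lambda_*+o(1)$. This contradicts the first relation.

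Since each $D_k$ is traceless, $\mathcal I(\eta+sD)=\mathcal I(\eta)+O(s^2)$. So $\eta'=(1-Cs^2)(\eta+sD)$ fits the budget for a suitable $C$ and small $s\ge0$. Moreover,

$$
\frac{\operatorname{tr}(H^2\eta'^2)}N=\frac{\operatorname{tr}(H\eta H\eta)}N+\frac12|H\eta-\eta H|_2^2+2s\sum_ke_k|D_k|_2^2-O(s^2).
$$

Taking $s=0$ or a small constant makes this at least $2\lambda_*+c'$ for some $c'>0$. By Lemma 1, another $N/(2\lambda_*+c'/2)$ samples suffice. The total is less than $N/\lambda_*$ by a fixed factor. ∎

### E. Comparison between separate, joint, and feedback encoders

Theorem 1 gives simple design rules for fixed encoders. A bit spent on $X$ is worth $(a^2/N_X)^2\Psi'(R_X)$, and similarly for $Y$. The variables are thus ranked by signal variance per coordinate, and dimension mismatch enters squared.

For example, take $a=b$ and $q_Y/q_X=20$, the mismatch used in Ref. [2]. The maximizing split gives $Y$ no bits until $X$ has about $5.47$ bits per coordinate. An arbitrarily small share for $Y$ then suffices to obtain nonzero overlap with $v_y$.

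Below $R_*$, the trimmed design stores a subset of the coordinates at $R_*$ bits each. Since $\Psi(R)\le\Psi'(0)R$, the total storage needed with fixed encoders is asymptotically at least

$$
1.771\ldots\times\min\big(N_X^2/a^4,\ N_Y^2/b^4\big)\ \text{bits}.
$$

This constant is attained at all sufficiently low rates.

At one bit per coordinate, $\Psi(1)=9/16$. PCA on the signs of the coordinates has the factor $(2/\pi)^2$ instead [9], so it needs about 39% more samples than the optimum.

Finally, by Theorems 1(b) and 2, seeing both variables in the same sample does not help a fixed encoder, whereas one update from earlier messages does help. The update is made below the transition, when neither $v_x$ nor $v_y$ can yet be estimated. It works because the posterior covariance is already anisotropic and shows where bits should be spent.

## IV. Discussion

In the latent feature model, no fixed nonlinear encoder improves on the threshold reached by trimming coordinates and imitating a linear Gaussian channel. The benefit of treating $X$ and $Y$ together, emphasized in Ref. [2], survives compression: their contributions add in Eq. (3). For fixed encoders, that benefit is obtained by dividing the bits well and analyzing the messages jointly.

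The proofs do not use that there are exactly two variables. They apply to any fixed number, with one term of Eq. (3) for each. For a single spiked covariance matrix, the threshold is $a^4\Psi(R)=q$.

Several questions remain. We have not found the exact threshold with feedback, nor shown that Gaussian channels are optimal there. We do not treat the critical case $\Lambda=1$ or the best overlap above threshold. Our codebooks are exponentially large, and our encoders cannot buffer raw samples. Correlated noise and several latent variables are also outside the present analysis.

## Appendix A: One step of the filter

**Lemma A.** *Fix $K$ and $L$ with $L^2\ge2K$. There are $C$ and $\epsilon_N\to0$ such that the following holds for every channel satisfying Eq. (8), every $0\prec H\preceq KI$, and every law $\pi$ on the ball $|w|\le L$. Draw $w\sim\pi$ and observe one output. If $\pi'$ is the posterior and $H'$ is the update (10), then*

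$$
\mathbb E\,\mathrm{KL}(\pi'\|\gamma_{H'})\le(1+C/N)\,\mathrm{KL}(\pi\|\gamma_H)+\epsilon_N .
$$

*Proof.* We argue along an arbitrary sequence of channels and matrices. Put

$$
m=\operatorname{tr}H/N,\qquad x=\alpha^\top H\alpha/N,\qquad s=\alpha\cdot w .
$$

Given $w$, the density of the output with respect to $P_0$ is

$$
\ell_w=\mathbb E_0[p_w(z)|y],\qquad p_w(z)=(1+|w|^2)^{-1/2}\exp\frac{(z\cdot w)^2}{2(1+|w|^2)} .
$$

Define

$$
g_w=\frac{s^2}{2(1+x)}-\frac12\log(1+x),\qquad \rho_w=\log\ell_w-g_w .
$$

Let $\partial$ denote a derivative in $w$ along a unit vector. There is $p_0>1$ such that $\ell_w$, $\partial\ell_w$, $\partial^2\ell_w$, and $(\partial\ell_w)^2/\ell_w$ are bounded in $L^{p_0}(P_0)$ for $|w|\le L$. This holds for $p_w$ by Gaussian integration and passes to $\ell_w$ by Jensen's inequality.

Since $\ell_w\ge(1+L^2)^{-1/2}$, the function $\log\ell_w$ is bounded in every $L^k(P_0)$. By Eq. (7), so are $g_w$, $\partial g_w$, and $\partial^2g_w$.

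*Step 1: the entropy increment.* Let $S=(I-\eta H/N)^{-1}=I+O(1/N)$. The rank-one update formulas give

$$
N(H'^{-1}-H^{-1})=S\eta-\frac{S\alpha\alpha^\top S^\top}{1+\alpha^\top HS\alpha/N},
$$

$$
\frac{\det H'}{\det H}=\det(I-\eta H/N)\,\big(1+\alpha^\top HS\alpha/N\big).
$$

Thus, up to an error that is $O(1/N)$ in every $L^k(P_0)$ for $|w|\le L$,

$$
\log\frac{\gamma_{H'}(w)}{\gamma_H(w)}=g_w-\frac12\Big(w^\top\eta w-\frac{\operatorname{tr}\eta H}N\Big).
$$

Bayes' rule gives $\pi'=\pi\ell_w/\ell_\pi$, where $\ell_\pi=\int\ell_w\,d\pi$. Since $\mathbb E_0\,\ell_\pi\log\ell_\pi\ge0$,

$$
\mathbb E\,\mathrm{KL}(\pi'\|\gamma_{H'})-\mathrm{KL}(\pi\|\gamma_H)\le\int G\,d\pi+O(1/N), \tag{A1}
$$

where

$$
G(w)=\mathbb E_0[\ell_w\rho_w]+\frac12\Big(w^\top\eta w-\frac{\operatorname{tr}\eta H}N\Big).
$$

Differentiating, and using $\mathbb E_0\,\partial\ell_w=0$,

$$
\nabla G=\mathbb E_0[\rho_w\nabla\ell_w]-\mathbb E_0[\alpha F],\qquad F=s\Big(\frac{\ell_w}{1+x}-1\Big), \tag{A2}
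$$

$$
\partial^2G=\mathbb E_0\big[\rho_w\partial^2\ell_w+(\partial\ell_w)^2/\ell_w-2\,\partial\ell_w\,\partial g_w-\ell_w\partial^2g_w\big]+\hat n^\top\eta\hat n .
$$

By Hölder's inequality, $G$, its gradient, and the operator norm of its Hessian are bounded on the ball. We show next that $G$ and $\nabla G$ tend to zero in probability when $w\sim\gamma_H$. Note that $\gamma_H(|w|>L)\to0$.

*Step 2: the likelihood is nearly Gaussian.* We use the two-copy argument for random projections [20]. Under $P_0$, let $z,z'$ be conditionally independent copies given $y$. Put $\varepsilon=z-\alpha$ and $\varepsilon'=z'-\alpha$. Eqs. (7) and (8) give

$$
\mathbb E_0(\varepsilon^\top H\varepsilon')^2\le K^2N^{3/2},\qquad \mathbb E_0(\alpha^\top H\varepsilon)^2\le CN^{7/4}.
$$

Also $z^\top Hz/N=m+o_P(1)$. For an independent $w\sim\gamma_H$, the vector $(s,\varepsilon\cdot w,\varepsilon'\cdot w)$ is therefore conditionally Gaussian with covariance

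$$
\operatorname{diag}(x,\,m-x,\,m-x)+o_P(1).
$$

In particular, $x\le m+o_P(1)$.

Let $\varphi$ range over functions with a fixed bound and Lipschitz constant. Put $\bar\varphi=\mathbb E_\chi\varphi\big(s+\sqrt{(m-x)_+}\,\chi\big)$, with $\chi$ standard Gaussian. Then

$$
\mathbb E\big(\mathbb E_0[\varphi(z\cdot w)|y]-\bar\varphi\big)^2=\mathbb E\big[(\varphi(z\cdot w)-\bar\varphi)(\varphi(z'\cdot w)-\bar\varphi)\big]\to0 ,
$$

because the right side vanishes exactly for the diagonal covariance.

Apply this to the minimum of a constant $J$ and the function $t\mapsto(1+m)^{-1/2}e^{t^2/(2(1+m))}$, using $|w|^2=m+o_P(1)$. On $\{|w|\le L,\ x\le m+1/2\}$, both the true and the Gaussian integrands have a bounded moment of order above one. The truncation errors thus vanish in $L^1$ as $J\to\infty$, uniformly in $N$.

For $x\le m$, the untruncated Gaussian integral equals $e^{g_w}$. For $x=m+o(1)$, it differs from $e^{g_w}$ by $o_P(1)$. We conclude that

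$$
\ell_w-e^{g_w}\to0\quad\text{and}\quad\rho_w\to0\qquad\text{in probability under }P_0\otimes\gamma_H. \tag{A3}
$$

The moment bounds imply that every $L^k(P_0)$ norm of $\rho_w$ tends to zero in $\gamma_H$-probability. Since $w^\top\eta w$ concentrates at $\operatorname{tr}(\eta H)/N$, both $G$ and the first term of Eq. (A2) tend to zero.

*Step 3: the second term of the gradient.* Put $f=s\big(e^{g_w}/(1+x)-1\big)$, so that $F-f\to0$ in probability.

Given $y$, we have $s\sim\mathcal N(0,x)$, and $e^{g_w}$ is the density of $\mathcal N(0,x(1+x))$ with respect to this law. Hence $f$ is odd in $s$ and $\mathbb E[sf|y]=0$. Truncate it while preserving both properties:

$$
f^J=\mathbf 1_{\{1/J\le x\le K+1\}}\big(f\,\mathbf 1_{\{|s|\le J\}}-c_Js\big),\qquad c_J=x^{-1}\mathbb E\big[sf\,\mathbf 1_{\{|s|\le J\}}\,\big|\,y\big].
$$

Gaussian tail bounds give $c_J\to0$ as $J\to\infty$, uniformly for $x\le K+1$. Thus $F-f^J\to0$ in probability as $N\to\infty$ and then $J\to\infty$.

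On $|w|\le L$, both $F$ and $f^J$ have a bounded moment of some order above one, uniformly in $J$. The convergence therefore holds in $L^p$ for some $p>1$. By Eq. (7),

$$
|\mathbb E_0[\alpha(F-f^J)]|\le C\|F-f^J\|_{L^p(P_0)},
$$

so it suffices to treat $f^J$.

Take two independent outputs, and denote quantities belonging to the second by primes. The Gaussian variables $s,s'$ have correlation $\alpha^\top H\alpha'/(N\sqrt{xx'})$. The function $f^J$ has no Hermite component of degree zero or one. Mehler's formula therefore gives

$$
|\mathbb E_w\,f^Jf'^J|\le C_J(\alpha^\top H\alpha'/N)^2 .
$$

By Eq. (7),

$$
\mathbb E_w\big|\mathbb E_0[\alpha f^J]\big|^2\le C_J\,\mathbb E_0\big[|\alpha\cdot\alpha'|\,(\alpha^\top H\alpha'/N)^2\big]=O(N^{-1/2}).
$$

Hence $\nabla G\to0$ in $\gamma_H$-probability.

*Step 4: transport.* Couple $w\sim\pi$ and $w'\sim\gamma_H$ optimally for $W_2$. If $|w'|\le L$, the Hessian bound gives

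$$
G(w)\le|G(w')|+|\nabla G(w')|^2+C|w-w'|^2 .
$$

Otherwise use $G(w)\le C$. By bounded convergence,

$$
\int G\,d\pi\le o(1)+CW_2^2(\pi,\gamma_H),
$$

where the $o(1)$ does not depend on $\pi$. Eqs. (11) and (A1) finish the proof. ∎

## Appendix B: Proof of Proposition 1

We control the largest eigenvalue with a moving barrier, in the spirit of Ref. [21]. Let

$$
\phi_\zeta(h)=\sum_{k\ge3}k\zeta^{k-2}h^k,\qquad \zeta_t=\zeta_0e^{-\beta t/N},\qquad S_t=N^{-1}\operatorname{tr}\phi_{\zeta_t}(H_t)\in[0,\infty].
$$

The constants $\beta$ and $\zeta_0$ are chosen below. Write $\mathcal D_t=\mathrm{KL}(\pi_t\|\gamma_{H_t})$.

Let $\tau$ be the first time at which $|H_t|_2^2>M$, or $S_t>1$, or $\mathcal D_t>\delta_NN$. Set $\tau=T$ if there is no such time. Whenever $S_t\le1$, we have

$$
\|H_t\|\le K:=\zeta_0^{-1}\exp\big(\beta\sup_NT/N\big).
$$

For $N>K$, the update (10) preserves positive definiteness.

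*Entropy.* Choose $L$ so that $L^2\ge2K$ and the ball contains the support of $\pi_0$. Lemma A and the discrete Gronwall inequality give

$$
\mathbb E\mathcal D_\tau\le e^{CT/N}(\mathcal D_0+T\epsilon_N)=o(N),
$$

whatever the value of $\delta_N$. Let $\delta_N\to0$ slowly enough that $\mathbb P(\mathcal D_\tau>\delta_NN)\to0$.

For $t<\tau$, Eq. (11) gives $W_2(\pi_t,\gamma_{H_t})=o(1)$. Conditioning on the latent variable $u$ shows that the laws of one sample under these two priors differ by at most $CW_2$ in total variation.

Under $\gamma_{H_t}$, the sample has law $\mathcal N(0,I+u^2H_t/N)$ given $u$. On average over $u$, this is within $O(N^{-1/2})$ of $\mathcal N(0,I)$. Thus $\|\ell-1\|_{L^1}=o(1)$. Interpolation with the $L^{p_0}$ bound of Appendix A proves (i).

*The barrier.* It remains to show that $\mathbb P(S_\tau>1)\le\delta+o(1)$. Fix $t<\tau$, and write

$$
H=H_t,\quad \zeta=\zeta_{t+1},\quad H^-=H-\frac{H\eta H}N,\quad s_k=\frac{\zeta^{k-2}\operatorname{tr}H^k}N,\quad S^+=\sum_{k\ge3}k^2s_k .
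$$

Since $k-2\ge k/3$ for $k\ge3$, moving the barrier gives

$$
N^{-1}\operatorname{tr}\phi_\zeta(H)\le S_t-\frac{\beta S^+}{3N}. \tag{B1}
$$

For $i\ge1$, put

$$
A_i=\zeta^{i-1}H(H^-)^{i-1}H/N,\qquad a_i=\alpha^\top A_i\alpha .
$$

Since $0\preceq H^-\preceq H$, we have $\operatorname{tr}A_i\le s_{i+1}$. Expanding the determinant of a rank-one update gives the following identity between series of nonnegative terms:

$$
\operatorname{tr}\phi_\zeta(H_{t+1})-\operatorname{tr}\phi_\zeta(H^-)=\sum_{l\ge1}\frac{\zeta^{l-2}}{l}\sum_{i_1+\dots+i_l\ge3}(i_1+\dots+i_l)^2\,a_{i_1}\cdots a_{i_l}. \tag{B2}
$$

Let $U=\sum_{i\ge1}a_i$ and $U^+=\sum_{i\ge2}i^2a_i$. Then $\mathbb E_0U^+\le S^+$ and $\|U^+\|_{L^k}\le C_kS^+$. By (i), the conditional mean of $U^+$ is at most $2S^+$ for large $N$.

The condition $S_t\le1$ gives $(1-\zeta\|H\|)^{-1}=O(\sqrt N)$. Hence $\sum_iA_i$ has trace at most $M+1$ and norm $O(N^{-1/2})$. Jensen's inequality and the Gaussian moment generating function give

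$$
P_0(U>\bar U)\le e^{-c\sqrt N},\qquad \bar U=2M+3 .
$$

By (i) and a union bound, with probability $1-o(1)$ no step before $\tau$ has $U>\bar U$.

Under $P_0$, the $l=1$ term of Eq. (B2) has mean $\operatorname{tr}[\phi_\zeta'(H^-)(H-H^-)]$. By convexity, this is at most $\operatorname{tr}\phi_\zeta(H)-\operatorname{tr}\phi_\zeta(H^-)$. The term lies between $0$ and $U^+/\zeta$. By (i), passing to the true conditional law changes its mean by at most $S^+$ for large $N$.

For the other terms, suppose that $U\le\bar U$ and take $\zeta_0\le1/(2\bar U)$. Separate the tuples with all indices equal to one from those whose largest index is at least two. The terms with $l\ge2$ then total at most

$$
\sum_{l\ge3}l\,\zeta^{l-2}\bar U^l+\sum_{l\ge2}l^2(\zeta\bar U)^{l-2}\,\bar U\,U^+\le C_M(\zeta_0+U^+),
$$

where $C_M$ depends only on $M$.

Choose $\beta=3(2C_M+1)$. Combining these bounds with Eq. (B1),

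$$
\mathbb E\big[S_{t+1}\mathbf 1_{\{U\le\bar U\}}\,\big|\,\text{past}\big]\le S_t+C_M\zeta_0/N .
$$

Sum up to $\tau$, use $S_0=O(\zeta_0)$, and apply Markov's inequality. This gives $\mathbb P(S_\tau>1)\le C\zeta_0+o(1)$, with $C$ independent of $\zeta_0$. Taking $\zeta_0$ small proves (ii). ∎

## Appendix C: Proof of Lemma 2

Replacing $B$ by $|B|$, we may assume $B\succeq0$. Put $\tilde B=H_0^{1/2}BH_0^{1/2}$ and $x=\alpha^\top\tilde B\alpha/N$.

Gaussians maximize entropy at fixed covariance. Also, $-\log\det\Omega\ge\log\det W+N-\operatorname{tr}W\Omega$ for every $W\succ0$. Thus, for any such $W$, which may depend on $y$,

$$
Nj\ge\alpha^\top W\alpha+\log\det W-\mathbb E_0[z^\top(W-I)z\,|\,y]. \tag{C1}
$$

Fix $\theta>0$ and let $\mu=2x/\theta$. Take $W=\max(I,\mu\tilde B)$, defined spectrally, and $E=I-W^{-1}$. Then $W\succeq\mu\tilde B$ and $W-I=\mu\tilde BE$.

Work in an eigenbasis of $\tilde B$, with eigenvalues $b_i$ in decreasing order. The eigenvalues of $E$ are then decreasing and lie in $[0,1)$. Summation by parts gives

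$$
\big|z^\top\tilde BEz-\operatorname{tr}\tilde BE\big|\le\mathcal E:=\max_k\Big|\sum_{i\le k}b_i(z_i^2-1)\Big| .
$$

By Doob's inequality, $\|\mathcal E\|_{L^2}\le C\|\tilde B\|_F=O(\sqrt N)$.

Multiply Eq. (C1) by $\theta/N$ and use $2x\omega-x^2\le\omega^2$ with $\omega=\langle\tilde B,E\rangle$. We obtain

$$
x^2\le\theta j+\langle\tilde B,E\rangle^2-\theta\,\mathcal I(E)+2x\,\mathbb E_0[\mathcal E|y]/N. \tag{C2}
$$

The last term has mean $O(N^{-1/2})$. By the Cauchy–Schwarz inequality,

$$
\langle\tilde B,E\rangle^2\le\frac{\operatorname{tr}(H_0EH_0E)}N\le\frac{\operatorname{tr}(H_0^2E^2)}N .
$$

Define the convex function

$$
\nu_\theta(g)=\sup_{0\le e<1}\big[ge^2+\theta\log(1-e)\big].
$$

Evaluate the traces in an eigenbasis of $E$ and apply Jensen's inequality to the diagonal entries of $H_0^2$. This bounds the two middle terms of Eq. (C2) by $\operatorname{tr}\nu_\theta(H_0^2)/N$. Therefore

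$$
\mathbb E_0x^2\le\theta r+\frac{N_X}N\nu_\theta(h_X^2)+\frac{N_Y}N\nu_\theta(h_Y^2)+o(1).
$$

The substitution $e=1-4^{-R'}$ gives $\nu_\theta(g)=\sup_{R'\ge0}[g\Psi(R')-2\theta R'\ln2]$, since taking a concave majorant does not change this supremum. Minimizing over $\theta$ gives $\lambda_*$ by Lagrange duality, which proves Eq. (13).

For separate channels, $\alpha_X$ and $\alpha_Y$ are independent under $P_0$. The off-diagonal blocks of $B$ therefore contribute $O(N^{-1/2})$ to $\|x\|_{L^2}$. Applying the preceding argument to each variable alone gives

$$
\|x\|_{L^2}\le\sum_{k\in\{X,Y\}}\Big(\frac{N_k}Nh_k^2\Psi(R_k)\Big)^{1/2}\frac{\|B_{kk}\|_F}{\sqrt N}+o(1).
$$

By the Cauchy–Schwarz inequality, this is at most $\sqrt{\lambda(R_X,R_Y)}+o(1)$. ∎

## Appendix D: Proof of Lemma 3

The maps $\Phi_t$ and $\Gamma_t$ are positive semidefinite for $\langle\cdot,\cdot\rangle$. The hypothesis states that $\Gamma_0^{1/2}\Phi_t\Gamma_0^{1/2}$ has norm at most $\bar\lambda$.

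Let $\sigma_t$ be the norm of $\Gamma_0^{-1/2}\Gamma_t\Gamma_0^{-1/2}$. Eq. (14) gives $\sigma_{t+1}\le\sigma_t+\bar\lambda\sigma_t^2/N$. Hence $\sigma_t\le(1-\bar\lambda t/N)^{-1}$, which proves the first assertion.

By Eq. (7), $\|\Phi_t(A)\|\le C|A|_2$. Eq. (14) and Gronwall's inequality then also give $\|\Gamma_t(A)\|\le C\|A\|$.

Put $\hat\Gamma_t(A)=H_tAH_t$. For $t<\tau$ and $\|A\|\le1$, the increment of $\hat n^\top\hat\Gamma_t(A)\hat n$ is

$$
\hat n^\top(\Delta_tAH_t+H_tA\Delta_t)\hat n+\frac{(\hat n^\top H_t\alpha)^2\,\alpha^\top H_tAH_t\alpha}{N^2}+O(N^{-2}),
$$

with the error measured in any $L^k(P_0)$. By Eq. (7), this increment is $O(1/N)$ in every $L^k(P_0)$. Under $P_0$, the first term has mean zero and the second has mean $\hat n^\top\hat\Gamma_t\Phi_t\hat\Gamma_t(A)\hat n/N$.

Let $\mathcal R_t=\hat\Gamma_{t\wedge\tau}-\Gamma_{t\wedge\tau}$, and define

$$
d_t=\sup_{\hat n,\ \|A\|\le1}\mathbb E\big(\hat n^\top\mathcal R_t(A)\hat n\big)^2,
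$$

with the supremum over deterministic $\hat n$ and $A$. For $t<\tau$,

$$
\hat n^\top(\hat\Gamma_t\Phi_t\hat\Gamma_t-\Gamma_t\Phi_t\Gamma_t)(A)\hat n=\mathbb E_0\Big[(\hat n^\top H_t\alpha)^2\,\frac{\alpha^\top\mathcal R_t(A)\alpha}N\Big]+\hat n^\top\mathcal R_t\big(\Phi_t\Gamma_t(A)\big)\hat n .
$$

Here we use that the channels are fixed. The law of $\alpha$ under $P_0$ does not depend on the past, and $\Phi_t\Gamma_t(A)$ is a deterministic bounded matrix. By the Cauchy–Schwarz inequality and Eq. (7), each term on the right has mean square at most $Cd_t$.

Eq. (12) now gives

$$
d_t\le o(1)+\frac CN\sum_{s<t}d_s .
$$

Gronwall's inequality yields $d_T\to0$. ∎

## References

[1] J. Baik, G. Ben Arous, and S. Péché, Ann. Probab. **33**, 1643 (2005).

[2] A. Swain, S. A. Ridout, and I. Nemenman, *Better together: Cross and joint covariances enhance signal detectability in undersampled data*, arXiv:2507.22207.

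[3] P. Mergny and L. Zdeborová, *Spectral thresholds in correlated spiked models and fundamental limits of partial least squares*, arXiv:2510.17561.

[4] C. Keup and L. Zdeborová, *Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions*, arXiv:2407.03522.

[5] D. Hong, F. Yang, J. A. Fessler, and L. Balzano, *Optimally weighted PCA for high-dimensional heteroscedastic data*, SIAM J. Math. Data Sci. **5**, 222 (2023).

[6] T. Z. Baharav, P. B. Nicol, R. A. Irizarry, and R. Ma, *Stacked SVD or SVD stacked? A random matrix theory perspective on data integration*, arXiv:2507.22170.

[7] Z. Li, *The algorithmic phase transition in correlated spiked models*, arXiv:2511.06040.

[8] H. Du, H. Hu, and S. Lepsveridze, *Optimal spectral algorithms for correlated two-view models in high dimensions*, arXiv:2605.19364.

[9] M. J. Feldman, *Spectral properties of elementwise-transformed spiked matrices*, arXiv:2311.02040.

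[10] D. Kunisky, *Low coordinate degree algorithms I*, arXiv:2403.07862.

[11] A. Kipnis and G. Reeves, IEEE Trans. Inf. Theory **67**, 5562 (2021).

[12] L. P. Barnes, Y. Han, and A. Özgür, J. Mach. Learn. Res. **21**(236), 1 (2020).

[13] J. Acharya, C. L. Canonne, and H. Tyagi, IEEE Trans. Inf. Theory **66**, 7835 (2020).

[14] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, *Communication complexity of estimating correlations*, Proc. STOC (2019).

[15] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, J. Mach. Learn. Res. **6**, 165 (2005).

[16] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, IEEE Trans. Inf. Theory **56**, 438 (2010).

[17] R. Eldan, Probab. Theory Relat. Fields **176**, 737 (2020).

[18] M. Opper, Phys. Rev. Lett. **77**, 4671 (1996).

[19] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).

[20] P. Diaconis and D. Freedman, Ann. Stat. **12**, 793 (1984).

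[21] N. Srivastava and R. Vershynin, Ann. Probab. **41**, 3081 (2013).
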